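# Characterising the Utilities That Greedy Policy Switching Optimises in MORL

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent holding a portfolio of pre-trained policies can serve a non-linear utility by changing policy between episodes. Chouaki, Beynier, Maudet and Viappiani proposed a greedy rule for this purpose. They proved that, for quasi-convex or quasi-concave utilities, it never falls below the best portfolio member. We replace this sufficient condition by a necessary and sufficient one, and we determine exactly when the rule converges to the global optimum. The rule keeps up with the best member on every portfolio if and only if every indifference surface has a convex side. It converges to the optimum on every portfolio if and only if, at each level, either the lower side is convex or the upper side is convex with the surface as its smooth boundary. When the rule is driven by observed returns, only the second alternative remains. For strictly increasing quasi-concave utilities with corners, we give a bound on the limiting loss that is tight within a factor of two. Finally, with $m$ objectives, adding $h$ episodes of fractional lookahead makes the rule optimal for every monotone Lipschitz utility if and only if $h\ge m-1$.

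## 1 Introduction

In multi-objective reinforcement learning (MORL), training often takes place before the user's preferences are known [Hayes *et al.*, 2022]. A common response is to store one optimal policy for each linear weighting of the objectives. When a non-linear utility $u$ is later revealed, the agent must decide how to combine the stored policies.

[Chouaki *et al.*] study a simple method: before each episode, choose the policy that gives the updated average return the highest utility. Their Theorem 10 states that if $u$ is quasi-convex or quasi-concave on the convex hull of the portfolio's returns, this average is always at least as good as every single member.

That theorem leaves open whether the shape assumption is needed. It also does not compare the rule with the best mixture, which can be far better than every member. We settle both questions. Our contributions are as follows.

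- We characterise the utilities for which greedy switching always matches the best member, those for which it converges to the global optimum, and those for which it does so from observed returns (Theorem 5).
- For quasi-concave utilities with corners, we bound the limiting loss by the size of the corners (Theorem 9).
- For strictly increasing utilities outside the optimality class, we show that no deterministic rule can both match the best member at all times and converge to the optimum. Exhaustive search of fixed depth also fails (Proposition 10).
- We show that fractional lookahead removes every shape assumption, and that the exact amount required is $m-1$ episodes (Theorem 12).

## 2 Background and Related Work

### 2.1 Policy Portfolios

Consider an episodic multi-objective Markov decision process (MO-MDP) with $m\ge2$ objectives. A *portfolio* consists of policies $\pi_1,\dots,\pi_K$ whose returns have finite variance and means $v_1,\dots,v_K\in\mathbb R^m$. We write
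$$V=\{v_1,\dots,v_K\},\qquad P=\operatorname{conv}V,\qquad D=\operatorname{diam}P.$$
Norms are Euclidean unless stated otherwise, and $\mathbf 1=(1,\dots,1)$.

As in [Chouaki *et al.*], a portfolio is *complete* if it contains an optimal policy for each non-negative linear weighting. Every finite set $V$ arises from a complete portfolio: take a one-step MO-MDP with one action of reward $v$ for each $v\in V$.

### 2.2 Optimisation Criterion

The scalarised expected return (SER) of a policy is the utility of its expected return. The two benchmarks are
$$u_0=\max_{v\in V}u(v),\qquad u^*=\max_{x\in P}u(x).$$
For a complete portfolio and monotone $u$, the value $u^*$ is the optimal SER over all policies, including history-dependent ones [Chouaki *et al.*, Lemma 6]. We fix $x^*\in P$ with $u(x^*)=u^*$.

### 2.3 Related Work

**Mixtures and switching.** Random mixtures of base policies were studied by [Vamplew *et al.*, 2009]. The setting and the greedy rule considered here come from [Chouaki *et al.*]. Their Proposition 11 gives one utility on which the rule falls below $u_0$. Their Theorem 8 gives, for each horizon $N$, a schedule with loss at most $LK\max_i\|v_i\|/N$ for $L$-Lipschitz $u$.

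**Greedy averaging.** For differentiable utilities, the rule is close to gradient scheduling and to the Frank–Wolfe method with step $1/n$. Convergence of such methods for smooth concave objectives is known [Stolyar, 2005; Valls and Leith, 2014]. [Neely, 2017] proves the rate $O(\log n/n)$, and [Harks, 2026a; 2026b] obtains last-iterate rates on polytopes under regularity and monotonicity assumptions. [Barron *et al.*, 2010] study related continuous-time dynamics for quasi-concave payoffs. The idea that a corner can stall greedy averaging goes back at least to work on approximation in norm [Donahue *et al.*, 1997]. Our characterisation ranges over all monotone Lipschitz utilities and assumes neither concavity nor differentiability. We know of no earlier one.

**Tracking a given mixture.** Once a target in $P$ is known, classical methods track it with error $O(mD/n)$ [Tijdeman, 1980; Grinberg and Sevastyanov, 1980]. The dependence on $m$ improves in the Euclidean norm [Harvey and Samadi, 2014; OpenAI, 2026]. The new content of Theorem 12 is therefore the exact lookahead threshold, rather than the order of its rate.

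## 3 Greedy Switching Policies

Let $\sigma^{(n)}$ be the index played in episode $n$. Put $\bar G_n=\frac1n\sum_{k\le n}v_{\sigma^{(k)}}$, and let $\hat G_n$ be the average of the first $n$ observed returns. Set $\bar G_0=\hat G_0=0$.

**Definition 1 (Greedy rules).** *Given $x_{n-1}$, form the candidates*
$$y_{n,i}=\frac{n-1}{n}\,x_{n-1}+\frac1n\,v_i$$
*and choose $\sigma^{(n)}\in\arg\max_i u(y_{n,i})$. The* greedy rule *uses $x_n=\bar G_n$. The* empirical greedy rule *uses $x_n=\hat G_n$.*

The first is the rule of [Chouaki *et al.*, Definition 9]. The second uses the feedback allowed by their general definition of inter-episode switching. Ties may be broken by any function of the past.

**Definition 2 (Guarantees).** *The greedy rule is* safe *for $u$ if $u(\bar G_n)\ge u_0$ for all $n\ge1$. A rule is* optimal *for $u$ if $u(x_n)\to u^*$, almost surely in the empirical case. Each property must hold for every MO-MDP, every complete portfolio and every way of breaking ties.*

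Throughout, we make the standing assumption of [Chouaki *et al.*] on the utility.

**Assumption 3.** *The function $u:\mathbb R^m\to\mathbb R$ is non-decreasing in each coordinate and $L$-Lipschitz.*

We call $u$ *strictly increasing* if, in addition, $u(x+t\mathbf 1)>u(x)$ for all $x$ and all $t>0$.

## 4 Greedy Switching to Optimise SER

We first give the characterisation, and then measure the loss caused by corners.

### 4.1 Exact Conditions for Safety and Optimality

Write $A_c=\{u>c\}$ and $B_c=\{u\le c\}$. A *level* is a real number $c$ for which both sets are non-empty. When $u(x)$ is a level, the set of normals at $x$ is
$$N(x)=\{\nu:\ \|\nu\|=1,\ \langle\nu,a-x\rangle\ge0\ \text{ for all }a\in A_{u(x)}\}.$$

**Definition 4 (Types of level).** *A level $c$ is*

- specialising *if $B_c$ is convex;*
- balancing *if $A_c$ is convex;*
- regular *if it is balancing and $\{u=c\}=\partial A_c$;*
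- smooth *if it is regular and $N(x)$ is a single vector whenever $u(x)=c$.*

These notions depend only on the preference order that $u$ represents.

**Theorem 5 (Characterisation of greedy switching).**

*(a) The greedy rule is safe for $u$ if and only if every level is specialising or balancing.*

*(b) The greedy rule is optimal for $u$ if and only if every level is specialising or smooth.*

*(c) The empirical greedy rule is optimal for $u$ if and only if every level is smooth.*

*When a condition fails, there is a counterexample with two policies in case (a), and with at most three in cases (b) and (c).*

Part (a) identifies the largest class of utilities for which the conclusion of [Chouaki *et al.*, Theorem 10] holds on all portfolios. Part (b) raises the benchmark from $u_0$ to $u^*$. The three classes are nested, so optimality implies safety.

Every continuously differentiable quasi-concave utility with non-vanishing gradient satisfies (c). The utility $\max_jx_j$ satisfies (b) but not (c). Maximin, and every non-linear concave ordered weighted average, satisfies (a) but not (b), because $A_0$ is a convex cone other than a half-space.

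The proof is given in Appendices A.1 and A.2.

**Example 6 (Optimality with neither shape).** Define $u(x_1,x_2)$ as the unique solution $c$ of
$$x_1+x_2=c+\tfrac12\tanh(c)\sqrt{1+(x_1-x_2)^2}.$$
Implicit differentiation shows that both partial derivatives lie in $(0,3/2]$. Negative levels are specialising but not balancing. Positive levels are smooth but not specialising. The zero level is a line. Thus $u$ is neither quasi-concave nor quasi-convex, yet the greedy rule is safe and optimal.

**Example 7 (Quasi-concavity does not give optimality).** Let $u=\min(x_1,x_2)$ and $V=\{(4,14),(9,3),(10,0)\}$. These members are the unique optima for the weights $(1,1)$, $(5,2)$ and $(4,1)$, respectively.

From equal totals, the three choices raise the minimum by $4$, $3$ and $0$. After the first is played, the three choices give two-episode gains of $8$, $13$ and $14$, and the last restores equality. The rule therefore alternates between the first and third members, and $u(\bar G_n)\to7$. However,
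$$\tfrac38(4,14)+\tfrac58(9,3)=\tfrac{57}{8}\mathbf 1,$$
so $u^*>7$.

**Remark.** Completeness allows members that are optimal for no linear weighting, and our general counterexamples may contain such members. One extra objective, ignored by $u$, removes this feature. Choose $M$ so that every $v+M\mathbf 1$ has positive coordinates, and give $v$ the extra return $-\|v+M\mathbf 1\|^2$. It is then the unique optimum for the weights $(2(v+M\mathbf 1),1)$, and the run is unchanged.

### 4.2 The Loss Caused by Corners

**Definition 8 (Corner size).** *For a point $x$ on a regular level, let*
$$\kappa(x)=\min_{\nu\in\operatorname{conv}N(x)}\ \max_{\nu'\in N(x)}\|\nu-\nu'\|.$$

**Theorem 9 (Limiting loss).** *Let $u$ be quasi-concave and strictly increasing. Then the greedy rule, and almost surely the empirical greedy rule, satisfy*
$$\limsup_{n\to\infty}\big(u^*-u(x_n)\big)\le LD\sup_{x\in P}\kappa(x).$$
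*The statement becomes false if the right-hand side is multiplied by any constant smaller than $1/2$.*

A mild corner therefore costs little, whatever the numbers of objectives and policies. The proof is given in Appendix A.3.

## 5 Switching with Lookahead to Optimise SER

Before modifying the rule, we show that two natural remedies fail.

**Proposition 10.** *Let $u$ be strictly increasing, with a level that is neither specialising nor smooth. For every $k\ge1$ there is a complete portfolio with three deterministic returns $x,a,b$ such that:*

1. *$u^*>u_0=u(x)$;*
2. *every finite schedule that uses $a$ and $b$ between $1$ and $k$ times in total has an average of utility less than $u_0$.*

On this portfolio, a deterministic rule that never falls below $u_0$ must play $x$ forever. So must a rule that searches all continuations of length $k$ and follows one with the best final average. The proof is given in Appendix A.4.

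The situation changes when the anticipated episodes may be divided fractionally among the policies.

**Definition 11 (Fractional lookahead).** *For real $h\ge0$, the $h$-lookahead rule uses $x_n=\bar G_n$ and chooses*
$$\sigma^{(n)}\in\arg\max_i\ \max_{p\in P}\ u\!\left(\frac{(n-1)\bar G_{n-1}+v_i+hp}{n+h}\right).$$

The case $h=0$ is the greedy rule.

**Theorem 12 (Lookahead threshold).** *The $h$-lookahead rule is optimal for every utility satisfying Assumption 3 if and only if $h\ge m-1$. In that case,*
$$u^*-u(\bar G_n)\le\frac{h\,LD}{n+h}\qquad\text{for all }n\ge1,$$
*with $L$ and $D$ measured in any common norm. For $h<m-1$, optimality already fails for maximin.*

*Moreover, there is an instance in the $\ell_1$ norm on which every deterministic schedule has loss at least $(m-1)LD/(8n)$ for infinitely many $n$.*

With $h=m-1$, the guarantee needs no shape assumption and no horizon, and it does not depend on $K$. The price is computational, since each score is a maximisation over $P$. This is a convex program for concave $u$ and a global optimisation problem in general. The proof is given in Appendix A.5.

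## 6 Conclusion and Future Work

The geometry of individual indifference surfaces decides whether greedy switching is safe, whether it is optimal, and whether it remains optimal on observed returns. Where the rule on expected returns fails, $m-1$ episodes of fractional lookahead restore optimality, and no smaller amount works for all utilities.

Theorem 5 concerns all portfolios at once and gives no convergence rate. Rates under purely geometric assumptions remain to be studied, as does a version of Theorem 12 for observed returns.

## A Proofs

### A.1 Proof of Theorem 5: Sufficiency

**Part (a).** For every real $c$, one of $A_c,B_c$ is convex, since one of them is empty when $c$ is not a level. Choose a strictly increasing sequence $c_k\to u_0$ along which the same alternative holds. Then one of the sets
$$\{u\ge u_0\}=\bigcap_kA_{c_k},\qquad \{u<u_0\}=\bigcup_kB_{c_k}$$
is convex.

We have $u(\bar G_1)=u_0$. Suppose that $u(\bar G_{n-1})\ge u_0$.

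- If the first set is convex, it contains the candidate obtained by playing a best member.
- If the second set is convex, write $\bar G_{n-1}=\sum_i\alpha_iv_i$ as a convex combination. Then $\bar G_{n-1}=\sum_i\alpha_iy_{n,i}$, so the second set cannot contain all the candidates.

In both cases $u(\bar G_n)\ge u_0$. This induction needs convexity only within $P$, so it also covers the hypothesis of [Chouaki *et al.*, Theorem 10].

**A lemma on limit points.** The martingale strong law gives $\hat G_n-\bar G_n\to0$ almost surely. For either rule we may therefore fix a run with $x_n-\bar G_n\to0$. Its limit points form a non-empty compact subset of $P$. Let $z$ be a limit point of least utility, so that $u(z)=\liminf_n u(x_n)$. Write $y_n=y_{n,\sigma^{(n)}}$.

The next proof follows the run backwards from $z$. This is the idea behind the invariance of limit sets in stochastic approximation [Benaïm *et al.*, 2005].

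**Lemma 13.** *Let $\underline c\in[-\infty,\infty)$. Suppose that $u(y_n)\ge\underline c$ for all $n$ and that every level in $[\underline c,u^*)$ is regular. If $u(z)<u^*$, then $u^*-u(z)\le LD\kappa(z)$.*

*Proof.* Since $y_n-x_{n-1}\to0$, we have $u(z)\ge\underline c$, so the level $u(z)$ is regular. Let $\nu\in\operatorname{conv}N(z)$ attain the minimum defining $\kappa(z)$.

Let $F$ be the set of indices $i$ for which $x_{n-1}\to z$ along some infinite sequence of episodes with $\sigma^{(n)}=i$. As the portfolio is finite, there are $r>0$ and $n_0$ such that
$$n\ge n_0,\quad \|x_{n-1}-z\|\le r\quad\Longrightarrow\quad\sigma^{(n)}\in F.\tag{1}$$

*Step 1: the members played near $z$.* Fix $i\in F$, a sequence of episodes witnessing this, and any index $j$. Along the sequence, both $y_n$ and $y_{n,j}$ tend to $z$. Hence $c_n=u(y_n)$ is eventually a regular level.

By the greedy choice, $y_{n,j}$ lies outside the open convex set $A_{c_n}$. Separation gives a unit vector $\nu_n$ with
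$$\langle\nu_n,a-y_{n,j}\rangle\ge0\qquad\text{for all }a\in\overline{A_{c_n}}.$$
Regularity allows $a=y_n$, which gives $\langle\nu_n,v_i-v_j\rangle\ge0$.

Pass to a subsequence with $\nu_n\to\nu'$. Each $a\in A_{u(z)}$ eventually belongs to $A_{c_n}$, so $\nu'\in N(z)$. Consequently
$$\langle\nu,v_j-v_i\rangle\le\langle\nu-\nu',v_j-v_i\rangle\le D\kappa(z).$$
Averaging over $j$ with weights that represent $x^*$ yields
$$\langle\nu,x^*-v_i\rangle\le D\kappa(z)\qquad(i\in F).\tag{2}$$

*Step 2: looking backwards.* Choose $n_k\to\infty$ with $x_{n_k}\to z$. Fix $\eta\in(0,1)$ with $\eta D<r$, and put $l_k=\lceil(1-\eta)n_k\rceil$. For $l_k\le l\le n_k$,
$$\|\bar G_{n_k}-\bar G_l\|\le(1-l/n_k)D\le\eta D.$$
By (1), for large $k$, episodes $l_k+1,\dots,n_k$ use only indices in $F$. Passing to a subsequence, we obtain
$$z=(1-\eta)z'+\eta p,$$
where $z'=\lim_k x_{l_k}$ is a limit point and $p\in\operatorname{conv}\{v_i:i\in F\}$.

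The choice of $z$ gives $u(z')\ge u(z)$. By regularity $z'\in\overline{A_{u(z)}}$, so $\langle\nu,z'-z\rangle\ge0$. Therefore $\langle\nu,p-z\rangle\le0$, and (2) gives
$$\langle\nu,x^*-z\rangle\le D\kappa(z).\tag{3}$$

*Step 3: the loss.* The open ball of radius $\rho=(u^*-u(z))/L$ about $x^*$ lies in $A_{u(z)}$. Thus $\langle\nu',x^*-z\rangle\ge\rho$ for every $\nu'\in N(z)$. The same inequality holds for the convex combination $\nu$. Comparing it with (3) proves the lemma. ∎

**Part (b).** Part (a) applies, so $u(y_n)=u(\bar G_n)\ge u_0$. For $c\in[u_0,u^*)$, the set $B_c$ contains $V$ but not $x^*$. Such a level is not specialising, so it is smooth. If $u(z)<u^*$, then $\kappa(z)=0$, which contradicts Lemma 13 with $\underline c=u_0$.

**Part (c).** Apply Lemma 13 in the same way with $\underline c=-\infty$. Every limit point lies in $P$, so $u(\hat G_n)\to u^*$ almost surely. ∎

### A.2 Proof of Theorem 5: Necessity

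For a level $c$, define
$$\phi(w)=\inf\{t:u(w+t\mathbf 1)>c\},\qquad w\in\mathbf 1^\perp.$$
By monotonicity, $\phi$ is finite and $|\phi(w)-\phi(w')|\le\|w-w'\|_\infty$. By continuity,
$$A_c=\{w+t\mathbf 1:t>\phi(w)\},$$
and $u=c$ on the graph of $\phi$. The level is balancing exactly when $\phi$ is convex, and specialising exactly when $\phi$ is concave. The words "above" and "below" refer to the direction $\mathbf 1$.

**Lemma 14.** *Suppose that the level $c$ is neither balancing nor specialising. Then there is a plane with affine coordinates $(s,t)$, where $t$ increases along $\mathbf 1$, in which $A_c$ is $\{t>\psi(s)\}$ for a continuous function $\psi$ satisfying*
$$\psi(-1)=\psi(0)=0,\qquad \psi(s)>0\quad\text{for }0<|s|<1.$$

*Proof. Step 1: on some line, $\phi$ is neither convex nor concave.* Suppose otherwise. Then
$$\phi_\infty(d)=\lim_{r\to\infty}\phi(w+rd)/r$$
exists for all $w,d\in\mathbf 1^\perp$. Since $\phi$ is Lipschitz, this limit is finite, independent of $w$ and continuous in $d$.

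Put $\omega(d)=\phi_\infty(d)+\phi_\infty(-d)$. On any line of direction $d$, this is the difference between the limiting slopes at $+\infty$ and $-\infty$. It is positive if the restriction is convex and non-affine, negative if it is concave and non-affine, and zero exactly if it is affine.

As $\phi$ is neither convex nor concave, there are $d_+,d_-$ with $\omega(d_+)>0>\omega(d_-)$. They are linearly independent, because $\omega(\lambda d)=|\lambda|\omega(d)$. By continuity, $\omega$ vanishes at a point $d_1$ of the open segment $(d_+,d_-)$ and at a point $d_2$ of $(d_+,-d_-)$. These two vectors form a basis of $\operatorname{span}\{d_+,d_-\}$.

The function $\phi(\alpha d_1+\beta d_2)$ is affine in each variable, so it has the form $k_0+k_1\alpha+k_2\beta+k_3\alpha\beta$. Lipschitz continuity forces $k_3=0$. Then $\omega(d_+)=0$, a contradiction.

*Step 2: four alternating signs.* Let $f$ be the restriction of $\phi$ to the line from Step 1. We may subtract affine functions from $f$ and reparametrise $s$ affinely, since these operations only change coordinates in the plane.

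Take three points that violate convexity and three that violate concavity. Interpolate $f$ linearly through them, merging adjacent edges of equal slope. The slopes are not monotone, so some edge has a slope strictly larger than both neighbouring slopes, or strictly smaller than both. Let $s_1<s_2<s_3<s_4$ be the endpoints of these three edges.

Subtract the line through the middle edge, and reflect $s$ if necessary. This gives
$$f(s_1)<0=f(s_2)=f(s_3)<f(s_4).$$
After a further small affine perturbation, the signs of $f$ at the four points are $-,+,-,+$.

*Step 3: an isolated contact.* For small $\eta>0$, the function
$$\frac{f(s)}{s-s_1}-\eta(s-s_1)$$
attains its minimum $\mu$ on $[s_2,s_4]$ at an interior point $\bar s$. The function
$$\ell(s)=\mu(s-s_1)+\eta(s-s_1)^2-\eta(s-\bar s)^2$$
is affine. On $[s_2,s_4]$ we have $f(s)-\ell(s)\ge\eta(s-\bar s)^2$, with equality at $\bar s$. For small $\eta$ we also have
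$$(f-\ell)(s_1)\le f(s_1)+\eta(s_4-s_1)^2<0.$$

Thus $f-\ell$ is positive on a punctured neighbourhood of its zero $\bar s$, and it has another zero. Choose a nearest one. Reparametrise so that this zero is $-1$ and $\bar s$ is $0$, and take $\psi=f-\ell$. ∎

**Part (a).** Suppose that $A_c$ and $B_c$ are both non-convex. Finitely many points witness this, and they remain witnesses when $c$ is slightly increased. Only countably many of the disjoint sets $\{u=c\}$ have interior points, so we may assume that this one has none.

It follows that $u<c$ strictly below the graph of $\phi$. Indeed, if a point there had utility $c$, then $u$ would be constant on the box between that point and the graph point above it.

In the coordinates of Lemma 14, take $V=\{x,b\}$ with
$$x=(-r,\psi(-r)),\qquad b=(r,0),\qquad 0<r<1.$$
Then $u_0=u(x)=c>u(b)$, so episode 1 plays $x$. The midpoint $(0,\psi(-r)/2)$ belongs to $A_c$, so episode 2 plays $b$. The candidates in episode 3 are
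$$\big(-\tfrac r3,\tfrac23\psi(-r)\big)\qquad\text{and}\qquad\big(\tfrac r3,\tfrac13\psi(-r)\big).$$
As $r\to1$, we have $\psi(-r)\to0$ and $\psi(\pm r/3)\to\psi(\pm1/3)>0$. For $r$ close to $1$, both candidates are strictly below the graph. Hence $u(\bar G_3)<u_0$.

**Lemma 15.** *If a level $c$ is neither specialising nor smooth, there are points $x,a,b$ with*
$$u(x)=c,\qquad [x,a]\cup[x,b]\subseteq B_c,\qquad \operatorname{conv}\{x,a,b\}\cap A_c\ne\emptyset.$$

*Proof. Case 1: $A_c$ is convex.* We first find $x$ with $u(x)=c$ and two distinct vectors $\nu_1,\nu_2\in N(x)$. If the level is regular, these exist because it is not smooth.

Otherwise, choose $x\notin\overline{A_c}$ with $u(x)=c$. Strict separation gives a unit vector $\nu_1$ and $\delta>0$ such that $\langle\nu_1,q-x\rangle\ge\delta$ on $A_c$. Since $B_c$ is not convex, $A_c$ is not a half-space. It therefore has a supporting half-space with inner unit normal $\nu'\ne\nu_1$. Both vectors are non-negative by monotonicity, so they are linearly independent. For small $\varepsilon>0$, the normalisation of $\nu_1+\varepsilon\nu'$ is the required $\nu_2$.

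Put $d=\nu_1-\nu_2$, so that $\langle\nu_1,d\rangle>0>\langle\nu_2,d\rangle$. Choose $q\in A_c$, and let $a=q-td$ and $b=q+td$. For large $t$,
$$\langle\nu_1,a-x\rangle<0,\qquad\langle\nu_2,b-x\rangle<0.$$
Both $[x,a]$ and $[x,b]$ then avoid $A_c$, while the midpoint of $[a,b]$ is $q$.

*Case 2: $A_c$ is not convex.* Use the coordinates of Lemma 14, and fix $0<\varepsilon<2\psi(-1/2)$. Let $s_0$ be the largest $s\in[-1,-1/2]$ with $\psi(s)\le\varepsilon(s+1)$. Then $s_0<-1/2$, and equality holds at $s_0$. Put
$$x=(s_0,\psi(s_0)),\qquad a=(-1/2,\varepsilon/2).$$
The segment $[x,a]$ has slope $\varepsilon$ and lies in $B_c$.

The chord slope $(\psi(s)-\psi(s_0))/(s-s_0)$ exceeds $\varepsilon$ on $(s_0,-1/2]$ and is non-positive at $s=0$. It therefore attains a minimum $\mu\le0$ on $(s_0,1/2]$, say at $s_1$. Let $b$ be the point of abscissa $1/2$ on the line through $x$ of slope $\mu$. Then $[x,b]\subseteq B_c$.

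This line has non-positive height at $0$, and hence at $1/2$. Since $\psi(1/2)>0$, we have $s_1<1/2$. So $[x,b]$ touches the graph at a relative interior point. The vertex $a$ is strictly above the line, so the triangle contains the points immediately above this contact. These points belong to $A_c$. ∎

**Part (b).** Take $V=\{x,a,b\}$ from Lemma 15. As long as only $x$ has been played, every candidate lies in $[x,a]\cup[x,b]$, so $x$ is a maximiser. Playing $x$ forever is thus a greedy run, and its utility is $c<u^*$.

**Part (c).** Let $c$ be a level that is not smooth. If it is not specialising, use part (b) with deterministic returns.

Otherwise $\phi$ is concave. We claim that there are $x,y$ with
$$u(x)=c,\qquad[x,y]\subseteq B_c,\qquad a:=2y-x\in A_c.$$

- If $\phi$ is not affine, choose graph points $x,y$ whose chord passes strictly below the graph. By concavity, its extension beyond $y$ is strictly above the graph.
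- If $\phi$ is affine, the failure of smoothness gives a point $x$ of utility $c$ strictly below the graph. Take $y$ to be the graph point above $x$.

Consider an undiscounted MO-MDP whose only decision is between two actions. The first returns $x$. The second leads, through a chance transition, to the return $x$ or $2a-x$ with equal probabilities. The two policies form a complete portfolio with means $x$ and $a$.

Episode 1 plays the second policy, and with probability $1/2$ we get $\hat G_1=x$. For every $n\ge2$, the point $x+(a-x)/n$ lies in $[x,y]$. On this event, playing the first policy from then on is an empirical greedy run. Its utility is $c<u(a)\le u^*$. ∎

### A.3 Proof of Theorem 9

Quasi-concavity makes every level balancing. If $u(x)=c$, then $x+t\mathbf 1\in A_c$ for all $t>0$, so every level is regular. Lemma 13 with $\underline c=-\infty$ gives the bound.

For tightness, let $e=(1,1)/\sqrt2$, $f=(1,-1)/\sqrt2$ and $0<\theta\le\pi/4$. Put
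$$\nu_\pm=\cos\theta\,e\pm\sin\theta\,f,\qquad u(x)=\min\{\langle\nu_+,x\rangle,\langle\nu_-,x\rangle\}.$$
This utility is concave, strictly increasing and $1$-Lipschitz. Each $N(x)$ is either a single vector or the short arc between $\nu_-$ and $\nu_+$. That arc lies within distance $\sin\theta$ of $\cos\theta\,e$, so $\kappa\le\sin\theta$.

Take $V=\{0,te+f,te-f\}$ with $0<t<\tan\theta$ and deterministic returns. Then $D=2$, so the bound is at most $2\sin\theta$. Both non-zero members have negative utility and $u$ is positively homogeneous, so the rule plays $0$ forever. Its loss is at least $u(te)=t\cos\theta$, which tends to $\sin\theta$ as $t\to\tan\theta$. ∎

### A.4 Proof of Proposition 10

Let $x,a',b'$ be given by Lemma 15 at the level $c$, and put $p(s)=(1-s)a'+sb'$ for $s\in[0,1]$. Define
$$g(s)=\min\{t\in\mathbb R:\ [x,\,p(s)-t\mathbf 1]\subseteq B_c\}.$$
The set of admissible $t$ is closed and upward closed. It contains all large $t$, for which the endpoint is coordinatewise at most $x$. It excludes all very negative $t$, for which the endpoint lies in $A_c$. Thus $g$ is well defined, and monotonicity gives
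$$|g(s)-g(s')|\le\|p(s)-p(s')\|_\infty.$$
By Lemma 15, we have $g(0)\le0$, $g(1)\le0$ and $\max g>0$.

For small $\eta>0$, the function $g(s)+\eta s^2$ attains its maximum at an interior point $\bar s$. Hence there is an affine function $\ell$ with
$$\ell(\bar s)=g(\bar s),\qquad g(s)\le\ell(s)-\eta(s-\bar s)^2\quad(0\le s\le1).$$
Choose $0\le s_0<\bar s<s_1\le1$ with $(\bar s-s_0)/(s_1-s_0)$ irrational. The finite set
$$T=\Big\{\frac{is_0+js_1}{i+j}:\ i,j\in\mathbb Z_{\ge0},\ 1\le i+j\le k\Big\}$$
does not contain $\bar s$. Fix $0<\delta<\eta\min_{s\in T}(s-\bar s)^2$, and define
$$q(s)=p(s)-(\ell(s)-\delta)\mathbf 1,\qquad a=q(s_0),\qquad b=q(s_1).$$

For $s\in T$ we have $\ell(s)-\delta>g(s)$. Each point of $(x,q(s)]$ therefore lies strictly below a point of $B_c$. Since $u$ is strictly increasing, its utility is less than $c$. As $q$ is affine, the average of every schedule in statement 2 lies on one of these half-open segments. This proves statement 2 and shows that $u_0=c$.

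Finally, $\ell(\bar s)-\delta<g(\bar s)$, so $[x,q(\bar s)]$ meets $A_c$. This segment lies in $\operatorname{conv}\{x,a,b\}$, which gives $u^*>c$. ∎

### A.5 Proof of Theorem 12

**The case $h\ge m-1$.** We use a monotone form of the identity $(m+1)P=V+mP$ [Schneider, 1975]. Keeping a fractional remainder of fixed total weight is an idea from the proof of the Steinitz lemma in [Grinberg and Sevastyanov, 1980].

We claim that for every $q\in P$ there are an index $i$ and a point $p\in P$ such that, coordinatewise,
$$v_i+hp\ge(h+1)q.\tag{4}$$
Move from $q$ along $\mathbf 1$ to the last point $q'$ in $P$. This point lies in a supporting hyperplane of $P$. By Carathéodory's theorem in that hyperplane, it is a convex combination of at most $m$ members of $V$. Some member $v_i$ has weight at least $1/m\ge1/(h+1)$. Hence $(h+1)q'-v_i\in hP$, which proves (4).

We now show by induction that, for every $n\ge0$, there is $p_n\in P$ such that
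$$z_n=\frac{n\bar G_n+hp_n}{n+h}\qquad\text{satisfies}\qquad u(z_n)=u^*.$$
For $n=0$, take $p_0=x^*$. Given $p_n$, apply (4) to $q=(hp_n+z_n)/(h+1)\in P$. The resulting $i$ and $p$ satisfy
$$\frac{n\bar G_n+v_i+hp}{n+1+h}\ \ge\ \frac{n\bar G_n+hp_n+z_n}{n+1+h}=z_n.$$
By monotonicity, index $i$ has score at least $u^*$ in episode $n+1$. No score exceeds $u^*$, because every point evaluated lies in $P$. The chosen index therefore has score exactly $u^*$, and a maximiser in its score provides $p_{n+1}$.

Since $\bar G_n-z_n=\frac h{n+h}(\bar G_n-p_n)$, the stated bound follows in any norm.

**The case $h<m-1$.** Let $u(x)=\min_jx_j$ and $V=\{e_1,\dots,e_m,\alpha\mathbf 1\}$, where the $e_j$ are the standard basis vectors and
$$\frac{h}{m(m-1)}<\alpha<\frac1m.$$
Every $p\in P$ is non-negative with coordinate sum at most $1$, and $u^*=1/m$.

Suppose that the total return before episode $n$ is $s\mathbf 1$, and multiply all scores by $n+h$.

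- The member $\alpha\mathbf 1$ scores at least $s+\alpha+h/m$, as seen by taking $p=\mathbf 1/m$.
- The member $e_i$ scores at most $s+h/(m-1)$, since some coordinate $j\ne i$ has $p_j\le1/(m-1)$.

By the choice of $\alpha$, the first quantity is strictly larger. The rule therefore plays $\alpha\mathbf 1$ forever, with utility $\alpha<u^*$.

**The lower bound.** Take $V=\{e_1,\dots,e_m\}$ and $u(x)=\sum_j\min(x_j,1/m)$. In the $\ell_1$ norm, $L=1$ and $D=2$. For $x\in P$,
$$u^*-u(x)=\tfrac12\|x-\mathbf 1/m\|_1.$$
Let $r=\lfloor m/2\rfloor$ and $n\equiv r\pmod m$. Each coordinate of $n\bar G_n$ is an integer, so it differs from $n/m$ by at least $r/m$. Every deterministic schedule thus has loss at least
$$\frac r{2n}\ \ge\ \frac{m-1}{4n}=\frac{(m-1)LD}{8n}.\qquad∎$$
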